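\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\title[Transportation cost inequality for mean reflected SPDEs]
{A short proof of the quadratic transportation cost inequality for mean reflected SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We give a short proof of the quadratic transportation cost inequality of Zhang and Qian, in the uniform norm on $[0,T]\times[0,1]$, for mean reflected stochastic heat equations with Lipschitz coefficients, bounded noise coefficient and deterministic reflection measure. The reflection is kept fixed, and the inequality follows from one contraction estimate, which rests on It\^o's formula for a real martingale. Our constant is smaller than theirs and does not depend on the constraint.

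\section{Introduction}

We study the law of the solution to the stochastic partial differential equation (SPDE)
\begin{equation}\label{SPDE}
\left\{\begin{aligned}
&\partial_tu-\partial_x^2u+f(t,x;u)=\sigma(t,x;u)\dot W+\dot K,\qquad t\ge0,\ x\in[0,1],\\
&u(0,\cdot)=u_0,\qquad u(t,0)=u(t,1)=0,
\end{aligned}\right.
\end{equation}
in which a deterministic measure $K$ enforces the constraint
\begin{equation}\label{constraint}
\E\,[h(t,x,u(t,x))]\ge0,\qquad t\ge0,\ x\in[0,1].
\end{equation}
The noise $\dot W$ is white on $\RR_+\times[0,1]$, and $\{\mathcal F_t\}$ is the augmented filtration that it generates on $(\Omega,\mathcal F,\PP)$. The function $u_0\ge0$ is deterministic and continuous, with $u_0(0)=u_0(1)=0$.

SPDEs with pathwise reflection go back to Nualart and Pardoux \cite{NP}. Constraints on the mean were studied for backward equations by Briand, Elie and Hu \cite{BEH}, and the well-posedness of \eqref{SPDE}--\eqref{constraint} is due to Duan, Hu and Peng \cite{DHP}.

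For probability measures $\mu,\nu$ on a Polish space $(E,d)$, let $W_2(\mu,\nu)^2$ be the infimum of $\E[d(X,Y)^2]$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. Let $H(\nu|\mu)=\int\log(\dd\nu/\dd\mu)\,\dd\nu$ if $\nu\ll\mu$, and $H(\nu|\mu)=\infty$ otherwise.

\begin{definition}
We write $\mu\in T_2(C)$, and speak of a \emph{quadratic transportation cost inequality}, when
\[
W_2(\mu,\nu)^2\le 2C\,H(\nu|\mu)\qquad\text{for every probability measure $\nu$ on $E$.}
\]
\end{definition}

Talagrand \cite{Tal} proved this inequality for Gaussian measures. On path spaces it is usually obtained from the Girsanov coupling of Feyel and \"Ust\"unel \cite{FU} and of Djellout, Guillin and Wu \cite{DGW}, which we also use. Khoshnevisan and Sarantsev \cite{KS} developed this coupling for space-time white noise. Shang and Zhang \cite{SZ} reached the uniform norm for multiplicative noise, and Zhang and Qian \cite{ZQ} extended their result to mean reflection, with one theorem for linear constraints and one for general constraints.

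Our purpose is to prove both theorems of \cite{ZQ}, with their constants, by a single short argument. The proof in \cite{ZQ} meets two difficulties. We avoid the first and give an elementary treatment of the second.

The first is the reflection, which is controlled in \cite{ZQ} by stability estimates for parabolic obstacle problems \cite{NP,DHP}. The reflection adds a deterministic function to the mild form of the equation, as is already visible in the decomposition used in \cite{DHP,ZQ}. We put the same function into both coupled processes. It cancels in their difference, so no obstacle problem has to be considered and $h$ plays no part.

The second is the second moment of the supremum of a stochastic convolution. For this, \cite{ZQ} quotes \cite[Proposition 3.4]{SZ}. That result starts from high moments, obtained by factorization and the Burkholder--Davis--Gundy inequality. It lowers the exponent by truncating the integrand and integrating a tail bound, and then uses Young's inequality to prepare for Gr\"onwall's lemma. Of these steps we keep only the factorization, which is due to Da Prato, Kwapie\'n and Zabczyk \cite{DKZ}. The second moment comes directly from the scalar inequality
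\[
\E\big[N_t^{10}/\langle N\rangle_t^{4}\big]\le9^5\,\E\langle N\rangle_t ,
\]
proved by one application of It\^o's formula. In Bielecki's weighted norm \cite{Bie} the equation then becomes a contraction. This contraction constructs the coupling, identifies its marginals and bounds its cost.

Ratio inequalities for martingales are classical, see Yor \cite{Yor} and Kikuchi \cite{Kik}, and applying It\^o's formula to powers of $N$ and $\langle N\rangle$ is a device familiar from Getoor and Sharpe \cite{GS}. The closest convolution estimate that we know is the recent \cite[Theorem 3.1]{SZ26} of Shang and Zhang. It also bounds a second moment directly, for an exponentially damped kernel, and is also used to absorb the noise term. Its proof uses $L^p$-valued stochastic integrals, and its supremum in time stands outside the expectation. On path space we need that supremum inside. Up to its constant, our intermediate bound \eqref{Ybound} could also be deduced from the vector-valued theory of \cite{NVW}, which the scalar argument makes unnecessary.

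Section 2 contains the assumptions and the statements. Section 3 proves the transportation cost inequality, and Section 4 checks by arithmetic that our constant is below those of \cite{ZQ}. The convolution estimate is proved in the Appendix.

\section{Statement of the main result}

Fix $T>0$ and put $D=[0,T]\times[0,1]$. We write $|v|_\infty^t$ for the supremum of $|v|$ on $[0,t]\times[0,1]$ and equip $C(D)$ with the norm $|\cdot|_\infty^T$. The inner product of $L^2(0,1)$ is $\langle\cdot,\cdot\rangle$, and $G_t(x,y)$ is the Dirichlet heat kernel of $\partial_x^2$ on $[0,1]$.

The coefficients $f,\sigma:\RR_+\times[0,1]\times C(\RR_+\times[0,1])\to\RR$ are measurable and satisfy the assumptions of \cite{ZQ}, where our $L$ is called $C_T$.
\begin{itemize}
\item[(I)] $f(t,x;v)$ and $\sigma(t,x;v)$ depend on $v$ only through its restriction to $[0,t]\times[0,1]$.
\item[(II)] For each $T$ there are positive constants $L,M_T,M_\sigma$ such that, for $(t,x)\in D$ and all $v,w$,
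\begin{gather*}
|f(t,x;v)-f(t,x;w)|+|\sigma(t,x;v)-\sigma(t,x;w)|\le L|v-w|_\infty^t,\\
|f(t,x;v)|\le M_T(1+|v|_\infty^t),\qquad|\sigma(t,x;v)|\le M_\sigma .
\end{gather*}
\end{itemize}
We abbreviate the field $(t,x)\mapsto f(t,x;v)$ to $f(v)$, and likewise for $\sigma$. By (I), these fields are defined on $D$ for $v\in C(D)$, and they are predictable when $v$ is continuous and adapted.

\begin{definition}\label{def}
A continuous adapted field $u$ is a \emph{solution with deterministic reflection} of \eqref{SPDE} if there is a deterministic measure $K$ on $\RR_+\times(0,1)$ such that, for each $t\ge0$ and each $\varphi\in C^2([0,1])$ vanishing at $0$ and $1$, almost surely
\begin{equation}\label{weak}
\begin{split}
\langle u(t),\varphi\rangle={}&\langle u_0,\varphi\rangle+\int_0^t\langle u(s),\varphi''\rangle\,\dd s-\int_0^t\!\!\int_0^1f(u)\varphi\,\dd x\,\dd s\\
&+\int_0^t\!\!\int_0^1\sigma(u)\varphi\,W(\dd s,\dd x)+\int_0^t\!\!\int_0^1\varphi\,K(\dd s,\dd x).
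\end{split}
\end{equation}
\end{definition}

The \emph{deterministic flat solutions} of \cite{DHP,ZQ} are the solutions of this kind for which, in addition, $\E|u|_\infty^T<\infty$ for all $T$, the measure $K$ is locally finite, \eqref{constraint} holds, and $\int\E[h(t,x,u(t,x))]\,K(\dd t,\dd x)=0$. Two types of constraint are considered there.
\begin{itemize}
\item \emph{Linear mean reflection:} $h(t,x,r)=r-y(t,x)$, where $y$ is continuous and vanishes when $t=0$ or $x\in\{0,1\}$.
\item \emph{General mean reflection:} $h$ is continuous and increasing in $r$, with $|h(t,x,r)|\le C(1+|r|)$, $h(t,0,0)=h(t,1,0)=0$, $h(t,x,0)\ge0$, and, for some $0<c_h\le C_h$,
\[
c_h|r-r'|\le|h(t,x,r)-h(t,x,r')|\le C_h|r-r'|.
\]
\end{itemize}
In both cases, under (I) and (II), there is a unique deterministic flat solution \cite[Theorems 3.3 and 4.4]{DHP}. Our proofs use nothing about it beyond Definition \ref{def}.

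The constants of \cite{ZQ} are $C_1=C(12)$ and $C_2=C\big(6(1+C_h/c_h)\big)$, where
\begin{align}
C(\kappa)&=\inf_{0<\e<1/(\kappa L^2)}\frac{\kappa\sqrt{2T/\pi}\,M_\sigma^2}{1-\kappa\e L^2}
\exp\bigg(\frac{\kappa L^2\big(\sqrt{2T/\pi}+C_{T,2,\e}\big)}{1-\kappa\e L^2}\bigg),\label{Ckappa}\\
C_{T,2,\e}&=\inf_{q>10}\frac2{q-2}\,q^{-q/2}\e^{1-q/2}\,(q-2+qC_{T,q})^{q/2}.\label{Ceps}
\end{align}
Here $C_{T,q}$ is the constant of \cite{SZ}, written out in \eqref{CTq} below. Only an upper bound for it is displayed in \cite{ZQ}. Using that bound in its place can only increase $C_1$ and $C_2$, so Theorem \ref{thm2} covers both readings.

\begin{theorem}\label{thm1}
Assume {\rm(I)} and {\rm(II)}, and let $\mu$ be the law on $C(D)$ of a solution of \eqref{SPDE} with deterministic reflection. Then $\mu\in T_2(C_0)$, where
\[
C_0=2\sqrt{2T/\pi}\;M_\sigma^2\,\exp\big(2(20L)^{10}T^2\big).
\]
\end{theorem}

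\begin{theorem}\label{thm2}
We have $C_0<C(\kappa)$ for all $\kappa\ge12$. Hence, under {\rm(I)} and {\rm(II)}, the law on $C(D)$ of the deterministic flat solution satisfies $T_2(C_1)$ for linear mean reflection and $T_2(C_2)$ for general mean reflection.
\end{theorem}

The last sentence is the content of \cite[Theorems 2.1 and 2.2]{ZQ}.

\section{Proof of Theorem \ref{thm1}}

For a field $\phi$ on $D$, write
\begin{align*}
I\phi(t,x)&=\int_0^t\!\!\int_0^1G_{t-s}(x,y)\phi(s,y)\,\dd y\,\dd s,\\
J\phi(t,x)&=\int_0^t\!\!\int_0^1G_{t-s}(x,y)\phi(s,y)\,W(\dd s,\dd y).
\end{align*}
For $\lambda>0$, put
\[
|v|_\lambda=\sup_{(t,x)\in D}e^{-\lambda t}|v(t,x)|,\qquad\|v\|_\lambda=\big(\E|v|_\lambda^2\big)^{1/2}.
\]
Let $\mathcal B$ be the Banach space of continuous adapted fields on $D$ with $\|v\|_\lambda<\infty$. In this section we take
\[
\lambda=(20L)^{10}T .
\]
The first lemma removes the reflection from the problem.

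\begin{lemma}\label{fixed}
For every deterministic $b\in C(D)$, the map
\[
\Phi(v)=b-If(v)+J\sigma(v)
\]
is a contraction of $\mathcal B$ with constant $1/2$. Every solution $u$ with deterministic reflection is the fixed point of $\Phi$ for some such $b$.
\end{lemma}

\begin{proof}
By (II), both $|f(v)-f(w)|$ and $|\sigma(v)-\sigma(w)|$ are at most $Le^{\lambda t}|v-w|_\lambda$ at time $t$. Since $L(T/\lambda)^{1/10}=1/20$, Lemma \ref{conv} in the Appendix gives
\begin{equation}\label{lip}
|If(v)-If(w)|_\lambda\le\tfrac1{40}|v-w|_\lambda,\qquad
\|J\sigma(v)-J\sigma(w)\|_\lambda\le\tfrac{19}{40}\|v-w\|_\lambda .
\end{equation}
It also gives $\Phi(0)\in\mathcal B$, because $f(0)$ and $\sigma(0)$ are bounded. This proves the first claim.

Given $u$, set $z=-If(u)+J\sigma(u)$ and $b=u-z$. Both fields are continuous. Let $\varphi_k(x)=\sin(k\pi x)$ for $k\ge1$. Since $\langle G_t(\cdot,y),\varphi_k\rangle=e^{-k^2\pi^2t}\varphi_k(y)$, the stochastic Fubini theorem gives
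\[
\langle z(t),\varphi_k\rangle=\int_0^te^{-k^2\pi^2(t-s)}\,\dd X_s=X_t-k^2\pi^2\int_0^t\langle z(s),\varphi_k\rangle\,\dd s,
\]
where $X_t$ is the sum of the terms containing $f$ and $\sigma$ in \eqref{weak} for $\varphi=\varphi_k$. Subtracting this from \eqref{weak}, we find that almost surely, for all $k$ and all rational $t\le T$,
\[
\langle b(t),\varphi_k\rangle+k^2\pi^2\int_0^t\langle b(s),\varphi_k\rangle\,\dd s
=\langle u_0,\varphi_k\rangle+\int_0^t\!\!\int_0^1\varphi_k\,K(\dd s,\dd x).
\]
This linear equation has at most one continuous solution, and its right side is deterministic. Thus all the sine coefficients of $b$, and so $b$ itself, are deterministic.

Finally, the first bound in \eqref{lip} is pathwise, so $u=b+z$ implies
\[
\tfrac{39}{40}|u|_\lambda\le|b-If(0)|_\lambda+|J\sigma(u)|_\lambda .
\]
As $\sigma$ is bounded, the right side is square integrable by Lemma \ref{conv}. Hence $u\in\mathcal B$ and $u=\Phi(u)$.
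\end{proof}

We use three textbook facts; see \cite[Chapter 4]{CT} for (a) and (b), and \cite[Chapter 6]{Vil} for (c).
\begin{itemize}
\item[(a)] Every square integrable $\{\mathcal F_t\}$-martingale on $[0,T]$ is a constant plus $\int_0^t\!\int_0^1\eta\,\dd W$, with $\eta$ predictable and $\E\int_D\eta^2<\infty$.
\item[(b)] If $g$ is predictable, $\int_Dg^2<\infty$ a.s., and $\dd\QQ=\exp(\int_Dg\,\dd W-\frac12\int_Dg^2)\,\dd\PP$ is a probability measure, then $\widetilde W(\dd t,\dd x)=W(\dd t,\dd x)-g\,\dd t\,\dd x$ is an $\{\mathcal F_t\}$-white noise on $D$ under $\QQ$.
\item[(c)] On a Polish space, $W_2$ is lower semicontinuous for weak convergence.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $u$ be the solution and take $b,\Phi$ from Lemma \ref{fixed}. Let $\nu=\rho\mu$ be a probability measure, and suppose first that $\rho$ and $1/\rho$ are bounded. Under $\dd\QQ=\rho(u)\,\dd\PP$ the field $u$ has law $\nu$. Moreover, $\PP$ and $\QQ$ have the same square integrable variables.

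Apply (a) to $R_t=\E[\rho(u)|\mathcal F_t]$ and put $g=\eta/R$. Then $\E\int_Dg^2<\infty$, and $R$ is the stochastic exponential of $\int g\,\dd W$. With $\widetilde W$ as in (b),
\begin{equation}\label{entropy}
H(\nu|\mu)=\E^\QQ\log R_T=\E^\QQ\Big[\int_Dg\,\dd\widetilde W+\frac12\int_Dg^2\Big]=\frac12\,\E^\QQ\int_Dg^2 .
\end{equation}

Define $\widetilde\Phi$ as $\Phi$, with the same $b$ but with $\widetilde W$ in place of $W$. Let $\|\cdot\|_{\lambda,\QQ}$ be the norm computed under $\QQ$. Lemma \ref{conv} also applies to $(\widetilde W,\QQ)$, so $\widetilde\Phi$ is a $\frac12$-contraction for this norm. Let $\widetilde u$ be its fixed point. By induction, $(\widetilde\Phi^n(0),\widetilde W)$ has the same law under $\QQ$ as $(\Phi^n(0),W)$ under $\PP$. Letting $n\to\infty$ shows that $\widetilde u$ has law $\mu$ under $\QQ$. Thus $(\widetilde u,u)$ is a coupling of $(\mu,\nu)$.

Since $u=\Phi(u)=\widetilde\Phi(u)+I(\sigma(u)g)$ and $\widetilde u=\widetilde\Phi(\widetilde u)$, we have
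\[
\|u-\widetilde u\|_{\lambda,\QQ}\le\tfrac12\|u-\widetilde u\|_{\lambda,\QQ}+\|I(\sigma(u)g)\|_{\lambda,\QQ},
\]
and the left side is finite. By the Cauchy--Schwarz inequality and \eqref{kernel2},
\[
|I(\sigma(u)g)|_\lambda^2\le M_\sigma^2\int_0^T\frac{\dd t}{\sqrt{8\pi t}}\int_Dg^2=M_\sigma^2\sqrt{\frac T{2\pi}}\int_Dg^2 .
\]
Together with \eqref{entropy}, these two bounds yield
\[
W_2(\mu,\nu)^2\le e^{2\lambda T}\|u-\widetilde u\|_{\lambda,\QQ}^2
\le4e^{2\lambda T}M_\sigma^2\sqrt{\frac T{2\pi}}\cdot2H(\nu|\mu)=2C_0H(\nu|\mu).
\]

For a general $\nu=\rho\mu$ of finite entropy, let $\rho_n=(\rho\wedge n)\vee n^{-1}$, and normalize $\rho_n\mu$ to a probability measure $\nu_n$. We have $\rho_n\le\rho+1$ and $|\rho_n\log\rho_n|\le|\rho\log\rho|+1$. By dominated convergence, $\nu_n\to\nu$ in total variation and $H(\nu_n|\mu)\to H(\nu|\mu)$. The inequality passes to the limit by (c).
\end{proof}

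\section{Proof of Theorem \ref{thm2}}

This section only compares explicit numbers. By \cite[(3.11), (3.14), (3.16)]{SZ},
\begin{equation}\label{CTq}
\begin{split}
C_{T,q}={}&\frac{T^{\frac q4-\frac32}}{\sqrt{2\pi}}\Big(\frac{4q}{\sqrt{2\pi}}\Big)^{\frac q2}\\
&\times\min_{\frac3{2q}<\alpha<\frac14-\frac1q}\Big(\frac{\sin\pi\alpha}\pi\Big)^q
\Big(\frac{q-1}{\alpha q-\frac32}\Big)^{q-1}\Big(\frac{q-2}{\frac q2-2-2\alpha q}\Big)^{\frac q2-1}.
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $q>10$, and put $n=q/2>5$ and $m=q/4-3/2>1$. The three fractions under the minimum are at least $0.9\alpha$, $1/\alpha$ and $2$, respectively, and $\alpha>3/(4n)$. Using also $n\le(3/2)^n$ and $x^x\ge e^{-1/e}$, we obtain
\[
\frac{C_{T,q}}{T^m}\ge\frac{(5n)^n}{7n}\ge\frac{100^n}7\Big(\frac n{30}\Big)^n\ge\frac{100^n}{7e^{30/e}}\ge10^{2n-6}=10^{4m}.
\]
Therefore $1+C_{T,q}\ge1+(10^4T)^m\ge(10^4T)^{2/5}$.

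Let $\kappa\ge12$ and $\delta=\kappa\e L^2\in(0,1)$. The expression under the infimum in \eqref{Ceps} is
\[
\frac{\e^{1-n}}{n-1}\Big(1-\frac1n+C_{T,q}\Big)^n
\ge\frac{(n-1)^{n-1}}{n^n}\,\e^{1-n}(1+C_{T,q})^n .
\]
Since $(n-1)^{n-1}/n^n\ge\delta^{n-1}(1-\delta)$, its product with $\kappa L^2/(1-\delta)$ is at least
\[
\big(\kappa L^2(1+C_{T,q})\big)^n\ge\big(12L^2(1+C_{T,q})\big)^5-1\ge12^5\,10^8L^{10}T^2-1\ge2(20L)^{10}T^2-1 .
\]
This holds for all $q$ and $\e$, so \eqref{Ckappa} gives $C(\kappa)\ge(6/e)\,C_0>C_0$. As $6(1+C_h/c_h)\ge12$, the remaining assertions follow from Theorem \ref{thm1}.
\end{proof}

\section{Appendix}

Here we prove the convolution estimate. In this section $\lambda>0$ is arbitrary, and $W$ is a white noise with respect to any filtration satisfying the usual conditions.

The Dirichlet heat kernel is symmetric, has the semigroup property, and satisfies
\begin{equation}\label{kernel1}
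0\le G_t\le\frac1{\sqrt{4\pi t}},\qquad\int_0^1G_t(x,y)\,\dd y\le1,\qquad
\int_0^\infty\!\!\int_0^1G_t(x,y)\,\dd y\,\dd t=\frac{x(1-x)}2 .
\end{equation}
In particular,
\begin{equation}\label{kernel2}
\int_0^1G_t(x,y)^2\,\dd y=G_{2t}(x,x)\le(8\pi t)^{-1/2},\qquad
\int_0^1G_t(x,y)^{10/9}\,\dd y\le(4\pi t)^{-1/18}.
\end{equation}

\begin{lemma}\label{ratio}
Let $N$ be a continuous local martingale with $N_0=0$, let $t\ge0$, and let $V>0$ be a random variable with $\langle N\rangle_t\le V$. Then $\E[N_t^{10}V^{-4}]\le9^5\,\E V$.
\end{lemma}

\begin{proof}
For $\delta>0$, put $A=\delta+\langle N\rangle$ and $r=N^2/A$. By It\^o's formula,
\[
\dd(N^{10}A^{-4})=10N^9A^{-4}\,\dd N+(45r^4-4r^5)\,\dd\langle N\rangle .
\]
The maximum of $45r^4-4r^5$ over $r\ge0$ is $9^5$, attained at $r=9$. Localization and Fatou's lemma give $\E[N_t^{10}(\delta+V)^{-4}]\le\E[N_t^{10}A_t^{-4}]\le9^5\,\E V$. Now let $\delta\downarrow0$.
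\end{proof}

\begin{lemma}\label{conv}
Let $\phi$ be a measurable field with $|\phi(t,x)|\le e^{\lambda t}S$ on $D$, where $S$ is a finite random variable.
\begin{itemize}
\item[(i)] $I\phi$ is continuous, and $|I\phi|_\lambda\le\frac12(T/\lambda)^{1/10}S$.
\item[(ii)] If $\phi$ is predictable and $\E S^2<\infty$, then $J\phi$ has a continuous version, and
\[
\|J\phi\|_\lambda\le\tfrac{19}2\,(T/\lambda)^{1/10}(\E S^2)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Continuity is standard, since $\phi$ is bounded on each path. By \eqref{kernel1},
\[
|I\phi|_\lambda\le S\min\{T,\lambda^{-1},\tfrac18\}\le S\,T^{1/10}\lambda^{-1/10}8^{-4/5},
\]
and $8^{-4/5}<1/2$.

(ii) Replacing $S$ by $S+\delta$ and letting $\delta\downarrow0$ at the end, we may assume $S>0$. Put $k_\beta(t,x,y)=t^{-\beta}e^{-\lambda t}G_t(x,y)$. From \eqref{kernel2} and $\Gamma(\theta)\le1/\theta$ for $0<\theta\le1$, we get
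\begin{align}
\int_0^\infty\!\!\int_0^1k_{1/5}^2\,\dd y\,\dd t&\le(8\pi)^{-1/2}\int_0^\infty t^{-9/10}e^{-\lambda t}\,\dd t\le2\lambda^{-1/10}=:a,\label{k1}\\
\int_0^\infty\!\!\int_0^1k_{4/5}^{10/9}\,\dd y\,\dd t&\le(4\pi)^{-1/18}\int_0^\infty t^{-17/18}e^{-\lambda t}\,\dd t\le18\,(4\pi\lambda)^{-1/18}.\label{k2}
\end{align}
Take a jointly measurable version of
\[
Y(s,y)=\int_0^s\!\!\int_0^1k_{1/5}(s-r,y,z)\,e^{-\lambda r}\phi(r,z)\,W(\dd r,\dd z).
\]
For fixed $(s,y)$, this is the terminal value of a continuous martingale whose bracket is at most $aS^2$, by \eqref{k1}. Lemma \ref{ratio} gives $\E[Y(s,y)^{10}S^{-8}]\le(9a)^5\,\E S^2$. Integrating over $D$ and applying H\"older's inequality on $\Omega$, we obtain
\begin{equation}\label{Ybound}
\E\|Y\|_{L^{10}(D)}^2\le\Big(\E\int_DY^{10}S^{-8}\Big)^{1/5}(\E S^2)^{4/5}\le9aT^{1/5}\,\E S^2 .
\end{equation}

It remains to recover $J\phi$ from $Y$. With $c=\pi^{-1}\sin(\pi/5)$, define
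\[
\mathcal R\psi(t,x)=c\int_0^t\!\!\int_0^1k_{4/5}(t-s,x,y)\,\psi(s,y)\,\dd y\,\dd s .
\]
By H\"older's inequality and \eqref{k2},
\begin{equation}\label{Rbound}
\sup_D|\mathcal R\psi|^2\le c^2\,18^{9/5}(4\pi\lambda)^{-1/10}\|\psi\|_{L^{10}(D)}^2\le5\lambda^{-1/10}\|\psi\|_{L^{10}(D)}^2 ,
\end{equation}
since $c^2\,18^{9/5}(4\pi)^{-1/10}\approx4.94$. If $\psi$ is continuous, so is $\mathcal R\psi$, by the substitution $s\mapsto t-s$ and dominated convergence. By density and \eqref{Rbound}, $\mathcal R$ maps $L^{10}(D)$ into $C(D)$.

For fixed $(t,x)$ the measure $k_{4/5}(t-s,x,y)\,\dd y\,\dd s$ is finite, and $\E Y(s,y)^2\le a\,\E S^2$. So the stochastic Fubini theorem \cite[Theorem 2.6]{Wal} applies to $\mathcal RY(t,x)$. The semigroup property and the identity $c\int_r^t(t-s)^{-4/5}(s-r)^{-1/5}\,\dd s=1$ then give
\[
\mathcal RY(t,x)=e^{-\lambda t}J\phi(t,x)\qquad\text{a.s.}
\]
Thus $e^{\lambda t}\mathcal RY$ is a continuous version of $J\phi$. By \eqref{Ybound} and \eqref{Rbound},
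\[
\|J\phi\|_\lambda^2\le90\,(T/\lambda)^{1/5}\,\E S^2,
\]
and $90<(19/2)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bie} Bielecki, A., 1956. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. Bull. Acad. Polon. Sci. Cl. III 4, 261--264.

\bibitem{BEH} Briand, P., Elie, R., Hu, Y., 2018. BSDEs with mean reflection. Ann. Appl. Probab. 28 (1), 482--510.

\bibitem{CT} Carmona, R., Tehranchi, M., 2006. Interest rate models: an infinite dimensional stochastic analysis perspective. Springer, Berlin.

\bibitem{DKZ} Da Prato, G., Kwapie\'n, S., Zabczyk, J., 1987. Regularity of solutions of linear stochastic equations in Hilbert spaces. Stochastics 23, 1--23.

\bibitem{DGW} Djellout, H., Guillin, A., Wu, L., 2004. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. Ann. Probab. 32 (3B), 2702--2732.

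\bibitem{DHP} Duan, J., Hu, Y., Peng, J., 2025. White noise-driven stochastic partial differential equations with mean reflection. J. Theoret. Probab. 38 (3), Paper No. 65.

\bibitem{FU} Feyel, D., \"Ust\"unel, A. S., 2004. Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space. Probab. Theory Related Fields 128 (3), 347--385.

\bibitem{GS} Getoor, R. K., Sharpe, M. J., 1972. Conformal martingales. Invent. Math. 16, 271--308.

\bibitem{KS} Khoshnevisan, D., Sarantsev, A., 2019. Talagrand concentration inequalities for stochastic partial differential equations. Stoch. Partial Differ. Equ. Anal. Comput. 7 (4), 679--698.

\bibitem{Kik} Kikuchi, M., 1989. The best estimation of a ratio inequality for continuous martingales. S\'eminaire de Probabilit\'es XXIII, 52--56. Springer.

\bibitem{NVW} van Neerven, J., Veraar, M., Weis, L., 2007. Stochastic integration in UMD Banach spaces. Ann. Probab. 35 (4), 1438--1478.

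\bibitem{NP} Nualart, D., Pardoux, E., 1992. White noise driven quasilinear SPDEs with reflection. Probab. Theory Related Fields 93 (1), 77--89.

\bibitem{SZ} Shang, S., Zhang, T., 2019. Talagrand concentration inequalities for stochastic heat-type equations under uniform distance. Electron. J. Probab. 24 (129), 1--15. Equation numbers refer to the preprint arXiv:1904.13162.

\bibitem{SZ26} Shang, S., Zhang, T., 2026. Transportation-cost inequalities for invariant measures of stochastic reaction-diffusion equations driven by space-time white noise. arXiv:2607.17087.

\bibitem{Tal} Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6 (3), 587--600.

\bibitem{Vil} Villani, C., 2009. Optimal transport: old and new. Springer, Berlin.

\bibitem{Wal} Walsh, J. B., 1986. An introduction to stochastic partial differential equations. Lecture Notes in Math. 1180, 265--439. Springer, Berlin.

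\bibitem{Yor} Yor, M., 1982. Application de la relation de domination \`a certains renforcements des in\'egalit\'es de martingales. S\'eminaire de Probabilit\'es XVI, 221--233. Springer.

\bibitem{ZQ} Zhang, B., Qian, B., 2026. Transportation cost inequalities for mean reflection SPDEs with white noise. arXiv:2605.17328.

\end{thebibliography}

\end{document}
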